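\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},nosep}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gap}{\mathsf v}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{Prox}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{\textsf{Sharp thresholds for the Douglas--Rachford and Peaceman--Rachford algorithms under local uniform monotonicity in the inconsistent case}}
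\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burachik, Caldwell, Kaya, Moursi and Saurette proved that the Douglas--Rachford and Peaceman--Rachford shadow sequences converge strongly to the normal solution of a possibly inconsistent inclusion $0\in Ax+Bx$, provided that this solution exists and $A$ is uniformly monotone with a supercoercive modulus. We determine how far the last hypothesis can be localized. Suppose that uniform monotonicity, with a convex modulus $\phi$, is known only locally at one point of the graph of $A$ associated with a normal solution. If the problem is consistent, or if $A$ is a subdifferential, then every $\phi$ suffices. For general maximally monotone operators, convergence to the normal solution is guaranteed in the plane if and only if $\int_0^1\phi(s)s^{-3}\,ds=+\infty$. In higher dimensions it is guaranteed if and only if $\liminf_{s\downarrow0}\phi(s)/s^p>0$, where $p=2$ in finite dimension, while in infinite dimension $p=3/2$ for Douglas--Rachford and $p=1$ for Peaceman--Rachford. Whenever the relevant condition fails, we construct a shadow sequence that does not converge even weakly to the unique normal solution. We also show that strict monotonicity is insufficient in the plane, and that strong monotonicity on every bounded subset of the graph is insufficient in infinite dimension.
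\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space and $A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\end{equation}
We write $J_A=(\Id+A)^{-1}$ for the resolvent and $R_A=2J_A-\Id$ for the reflected resolvent. The problem of interest is to
\begin{equation}\tag{P}\label{P}
\text{find $x\in X$ with $0\in Ax+Bx$.}
\end{equation}
For $\lambda\in\left]0,1\right]$, put
\begin{equation}
T_\lambda=(1-\lambda)\Id+\lambda R_BR_A\quad\text{and}\quad T=T_{1/2}.
\end{equation}
Iterating $T_\lambda$ gives the (relaxed) Douglas--Rachford algorithm if $\lambda<1$ and the Peaceman--Rachford algorithm if $\lambda=1$; see \cite{LM}. Solutions are approximated by the \emph{shadow sequence} $(J_AT_\lambda^nx)_{n\in\mathbb N}$.

When \eqref{P} has no solution, one turns to the normal problem of Bauschke, Hare and Moursi \cite{BHM}. The closure of $\ran(\Id-T)$ is convex \cite{Pazy}, and its element of least norm is the \emph{minimal displacement vector} $\gap$. We call $(\bar x,\bar u)$ a \emph{normal pair} if
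\begin{equation}\label{e:pair}
\bar u\in A\bar x\quad\text{and}\quad \gap-\bar u\in B(\bar x-\gap).
\end{equation}
The first components of the normal pairs form the set $Z$ of \emph{normal solutions}. If \eqref{P} is consistent, then $\gap=0$ and $Z=\zer(A+B)$.

For consistent problems, the Douglas--Rachford shadow converges weakly \cite{Svaiter}, though not always strongly \cite{BuiComb,BLW}. Both algorithms have strongly convergent shadows if $A$ is uniformly monotone; see \cite{LM,Comb09,LMV}. For inconsistent problems, Bauschke and Moursi obtained weak convergence of the Douglas--Rachford shadow for normal cones \cite{BM17} and for subdifferentials \cite{BM21}, under assumptions that include $Z\neq\varnothing$. The work closest to ours is by Burachik, Caldwell, Kaya, Moursi and Saurette \cite[Theorems~4.2 and~4.3]{BCKMS}. They proved strong convergence of the shadow for every $\lambda\in\left]0,1\right]$ when $Z\ne\varnothing$ and $A$ is uniformly monotone with a supercoercive modulus. Neither operator needs to be a subdifferential.

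Uniform monotonicity is a condition on the whole graph. In the consistent case the iteration visits only a bounded part of the graph, so that, for instance, strict monotonicity is enough in $\RR^n$. In the setting of \cite{BCKMS} with $\gap\ne0$ the shadows are still bounded, but the corresponding values of $A$ tend to infinity. It is therefore unclear whether local information about $A$ controls the limit.

\emph{Our aim is to find exactly how much uniform monotonicity of $A$, locally at a single normal pair, is needed for the conclusion of \cite{BCKMS}.}

We measure this by a convex \emph{local modulus} $\phi$, that is, by the inequality $\scal{x-\bar x}{x^*-\bar u}\ge\phi(\norm{x-\bar x})$ for $(x,x^*)\in\gra A$ near $(\bar x,\bar u)$. Our contributions are as follows.

\begin{enumerate}[label={\bf(C\arabic*)},itemsep=4pt,topsep=4pt]
\item Let $\dim X\ge2$. Our main result, Theorem~\ref{t:main}, states that a local modulus $\phi$ forces the shadow to converge to $\bar x$, for all $A$, $B$ and all starting points, if and only if $\phi$ meets the condition below. The condition is the same for weak and for strong convergence.
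\begin{equation}\label{e:table}
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l}
\text{space}&\text{relaxation}&\text{condition}\\ \hline
\dim X=2&0<\lambda\le1&\int_0^1\phi(s)s^{-3}\,ds=+\infty\\
3\le\dim X<\infty&0<\lambda\le1&\liminf_{s\downarrow0}\phi(s)/s^2>0\\
\dim X=\infty&0<\lambda<1&\liminf_{s\downarrow0}\phi(s)/s^{3/2}>0\\
\dim X=\infty&\lambda=1&\liminf_{s\downarrow0}\phi(s)/s>0
\end{array}
\end{equation}
In particular, local strong monotonicity suffices in finite dimension.

\item In the plane, with $A$ strictly monotone and $B$ the normal cone operator of a line, the shadow can converge to a point other than the unique normal solution (Corollary~\ref{c:plane}).

\item In infinite dimension, the shadow can fail to converge weakly although $Z$ is a singleton and $A$ is strongly monotone on every bounded subset of its graph (Corollary~\ref{c:hilbert}).

\item No threshold appears if $\gap=0$ (Theorem~\ref{t:suff}), or if $A$ is the sum of a subdifferential and a continuous monotone mapping on $X$ (Theorem~\ref{t:opt}). In these cases every local modulus suffices.
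\end{enumerate}

Our hypothesis combines two known localizations: uniform monotonicity at a point \cite{ABC}, and monotonicity on a neighbourhood in the graph \cite{MN}. The examples use Spingarn's partial inverse \cite{Spingarn} and three devices from the literature on weak convergence. These are the extension of a prescribed orbit to a nonexpansive mapping, as in Genel and Lindenstrauss \cite{GL}; orbits with summable errors, as in Hundal \cite{Hundal}; and unit curves with a translation invariant kernel, as in Bauschke and Tung \cite{BT}. The additional point here is that the drift caused by $\gap\neq0$ allows such a curve to return to the same direction infinitely often, which destroys weak convergence as well.

\subsection*{Organization and notation}
Section~\ref{s:aux} turns a local modulus into a global estimate, and Section~\ref{s:orbit} applies this estimate along an orbit. Sufficiency of the conditions in \eqref{e:table} is proved in Section~\ref{s:suff}, and necessity in Section~\ref{s:nec}. Section~\ref{s:opt} treats optimization problems, and Section~\ref{s:end} concludes. Unexplained notation is that of \cite{BC}. In particular, $N_U$ is the normal cone operator of $U$. The length of an interval $I$ is $|I|$.

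\section{Auxiliary results}\label{s:aux}

\subsection{Resolvents and the splitting operator}

The following classical results can be found in \cite{BC}.

\begin{fact}\label{f:classic}
The following hold:
\begin{enumerate}
\item {\rm(Minty)} Let $C$ be monotone and let $\gamma>0$. Then $C$ is maximally monotone if and only if $\Id+\gamma C$ is surjective.
\item The nonexpansive mappings from $X$ to $X$ are exactly the reflected resolvents of maximally monotone operators.
\item Every monotone operator has a maximally monotone extension.
\item {\rm(Kirszbraun--Valentine)} Every nonexpansive mapping from a subset of $X$ into $X$ has a nonexpansive extension to $X$.
\end{enumerate}
\end{fact}

The next identity is \cite[Lemma~3.6]{BCKMS} in different notation.

\begin{lemma}\label{l:identity}
Let $x,y\in X$, and set
\[
a=J_Ax-J_Ay,\quad a^*=x-y-a,\quad b=J_BR_Ax-J_BR_Ay,\quad b^*=a-a^*-b.
\]
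Then $\scal a{a^*}\ge0$, $\scal b{b^*}\ge0$, $T_\lambda x-T_\lambda y=x-y-2\lambda(a-b)$, and
\begin{equation}\label{e:identity}
\norm{x-y}^2-\norm{T_\lambda x-T_\lambda y}^2
=4\lambda\big(\scal a{a^*}+\scal b{b^*}+(1-\lambda)\norm{a-b}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Since $R_Ax-R_Ay=a-a^*$, the two inequalities express the monotonicity of $A$ and $B$. Next, $\Id-T_\lambda=2\lambda(J_A-J_BR_A)$. Expand the square and use $\scal a{a^*}+\scal b{b^*}=\scal{x-y}{a-b}-\norm{a-b}^2$.
\end{proof}

\subsection{Local moduli}

\begin{definition}\label{d:modulus}
A \emph{modulus} is a convex function $\phi\colon\RR_+\to\RR_+$ that vanishes exactly at $0$. An operator $C$ has \emph{local modulus} $\phi$ at $(c,c^*)\in\gra C$ if there is a radius $\delta>0$ such that
\[
\scal{x-c}{x^*-c^*}\ge\phi(\norm{x-c})
\]
for all $(x,x^*)\in\gra C$ with $\max\{\norm{x-c},\norm{x^*-c^*}\}\le\delta$.
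\end{definition}

A modulus is continuous and increasing, and $\phi(s)/s$ is nondecreasing.

\begin{remark}\label{r:strict}
In finite dimension, a strictly and maximally monotone operator $C$ has some local modulus at each $(c,c^*)\in\gra C$. To see this, let $m(s)$ be the infimum of $\scal{x-c}{x^*-c^*}$ over the points of $\gra C$ with $s\le\norm{x-c}\le1$ and $\norm{x^*-c^*}\le1$. Then $m$ is nondecreasing, and $m(s)>0$ for $s>0$ by compactness. Take $\delta=1$ and $\phi(s)=\int_0^s\min\{m(r),1\}\,dr$.
\end{remark}

Maximality propagates a local modulus to the whole graph, with a loss that grows with the distance from the base point.

\begin{lemma}\label{l:transfer}
Let $C$ be maximally monotone with local modulus $\phi$ and radius $\delta$ at $(c,c^*)$. Let $(c+x,c^*+x^*)\in\gra C$, and let $\theta\in\left]0,1\right[$ satisfy $\theta\max\{\norm x,\norm{x^*}\}\le\delta/2$. Then
\begin{equation}\label{e:transfer}
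\scal x{x^*}\ge\min\Big\{\frac{\delta\norm x}4,\ \frac1\theta\,\phi\Big(\frac{\theta\norm x}2\Big)\Big\}.
\end{equation}
In particular, $\scal x{x^*}=0$ implies $x=0$.
\end{lemma}
\begin{proof}
We may assume that $c=c^*=0$ and $x\ne0$. Set $\gamma=\theta\norm x/\delta$. Minty's theorem gives $(p,p^*)\in\gra C$ with $p+\gamma p^*=\theta(x+\gamma x^*)$. Thus $p^*-\theta x^*=-(p-\theta x)/\gamma$, and
\begin{align*}
\theta\scal{p-x}{p^*-x^*}+(1-\theta)\scal p{p^*}
&=\scal{p-\theta x}{p^*-\theta x^*}+\theta(1-\theta)\scal x{x^*}\\
&=-\gamma^{-1}\norm{p-\theta x}^2+\theta(1-\theta)\scal x{x^*}.
\end{align*}
Both inner products on the left are nonnegative. Dropping the first and dividing by $1-\theta$, we obtain
\[
\theta\scal x{x^*}\ge\scal p{p^*}+\gamma^{-1}\norm{p-\theta x}^2.
\]
If $\norm{p-\theta x}\ge\theta\norm x/2$, this gives $\scal x{x^*}\ge\delta\norm x/4$. Otherwise $\theta\norm x/2\le\norm p\le\delta$ and $\norm{p^*}\le\theta\norm{x^*}+\delta/2\le\delta$. Hence $\scal p{p^*}\ge\phi(\theta\norm x/2)$.
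\end{proof}

\section{Normal pairs and the centred orbit}\label{s:orbit}

Because $\Id-T=J_A-J_BR_A$, the mapping $y\mapsto(J_Ay,y-J_Ay)$ is a bijection from $\fix(\gap+T)$ onto the set of normal pairs. In this section and the next, we fix $\lambda\in\left]0,1\right]$, a modulus $\phi$ and a normal pair $(\bar x,\bar u)$, and we assume one of the following:
\begin{equation}\label{e:H}
\boxed{\begin{array}{ll}
(\mathrm H_A)&\text{$A$ has local modulus $\phi$ at $(\bar x,\bar u)$;}\\[2pt]
(\mathrm H_B)&\text{$B$ has local modulus $\phi$ at $(\bar x-\gap,\gap-\bar u)$.}
\end{array}}
\end{equation}
Set $\bar y=\bar x+\bar u$. For the rest of the paper,
\begin{equation}
\boxed{t_n=2\lambda n.}
\end{equation}
Part (i) of the next lemma is \cite[Proposition~3.4(i)]{BCKMS}.

\begin{lemma}\label{l:ray}
The following hold:
\begin{enumerate}
\item $T_\lambda^n\bar y=\bar y-t_n\gap\in\fix(\gap+T)$ for every $n$.
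\item $J_Ay=\bar x$ and $J_BR_Ay=\bar x-\gap$ for every $y\in\fix(\gap+T)$. Hence $Z=\{\bar x\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Since $T_\lambda$ is nonexpansive and $\Id-T_\lambda=2\lambda(\Id-T)$, we have $\norm{(\Id-T)T_\lambda^n\bar y}\le\norm\gap$. The element of least norm is unique, so $(\Id-T)T_\lambda^n\bar y=\gap$.

(ii): Apply Lemma~\ref{l:identity} to $(y,\bar y)$. Here $T_\lambda y-T_\lambda\bar y=y-\bar y$, so $a=b$ and $\scal a{a^*}=\scal b{b^*}=0$. Under either hypothesis in \eqref{e:H}, Lemma~\ref{l:transfer} gives $a=b=0$.
\end{proof}

Fix $x\in X$, and put $x_n=T_\lambda^nx$ and $z_n=x_n-(\bar y-t_n\gap)$. Let $a_n,a_n^*,b_n,b_n^*$ be the vectors of Lemma~\ref{l:identity} for the pair $(x_n,\bar y-t_n\gap)$. By Lemma~\ref{l:ray},
\begin{equation}\label{e:centred}
a_n=J_Ax_n-\bar x,\qquad b_n=J_BR_Ax_n-(\bar x-\gap),\qquad z_n-z_{n+1}=2\lambda(a_n-b_n),
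\end{equation}
and, for all $n$ and $m$,
\begin{equation}\label{e:graphs}
\begin{aligned}
\bar u-t_n\gap+a_n^*&\in A(\bar x+a_n),&\qquad \bar u-t_m\gap&\in A\bar x,\\
\gap-\bar u+t_n\gap+b_n^*&\in B(\bar x-\gap+b_n),& \gap-\bar u+t_m\gap&\in B(\bar x-\gap).
\end{aligned}
\end{equation}
We also set $\alpha_n=\scal{a_n}\gap$, $\beta_n=-\scal{b_n}\gap$, $\sigma_n=\alpha_n+\beta_n$, and
\[
(c_n,c_n^*)=\begin{cases}(a_n,\,a_n^*-t_n\gap)&\text{under }(\mathrm H_A),\\ (b_n,\,b_n^*+t_n\gap)&\text{under }(\mathrm H_B).\end{cases}
\]

\begin{proposition}\label{p:orbit}
The following hold:
\begin{enumerate}
\item $(\norm{z_n})$ is nonincreasing, and $a_n,a_n^*,b_n,b_n^*$ have norm at most $\norm{z_0}$.
\item $\alpha_n\ge0$ and $\beta_n\ge0$. The nonnegative sequences $(t_n\sigma_n)$, $(\scal{c_n}{c_n^*})$ and $((1-\lambda)\norm{a_n-b_n}^2)$ are summable.
\item $\norm{c_n-c_{n+k}}^2\le\norm{z_n-z_{n+k}}^2+4t_k\sigma_n$ for all $n,k\ge0$.
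\item For every $k\ge0$, the following quantity is nonincreasing in $n$:
\[
D_{n,k}=\norm{z_n-z_{n+k}}^2+4\lambda t_k\sum_{j=n}^{n+k-1}\sigma_j.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The first claim follows from \eqref{e:identity}. Moreover, $\norm{a_n}^2+\norm{a_n^*}^2\le\norm{z_n}^2$ and $\norm{b_n}^2+\norm{b_n^*}^2\le\norm{a_n-a_n^*}^2\le\norm{z_n}^2$.

(ii): Monotonicity and \eqref{e:graphs} give
\[
\scal{a_n}{a_n^*}\ge(t_n-t_m)\alpha_n,\qquad \scal{b_n}{b_n^*}\ge(t_n-t_m)\beta_n.
\]
Letting $m\to\infty$ shows that $\alpha_n,\beta_n\ge0$. Taking $m=0$ shows that $t_n\sigma_n$ and $\scal{c_n}{c_n^*}$ lie between $0$ and $\scal{a_n}{a_n^*}+\scal{b_n}{b_n^*}$. Now telescope \eqref{e:identity}.

(iii): Write $\Delta a=a_n-a_{n+k}$, and likewise for the other sequences. By \eqref{e:graphs},
\[
\scal{\Delta a}{\Delta a^*}\ge-t_k(\alpha_n-\alpha_{n+k})\ge-t_k\alpha_n,
\]
and similarly $\scal{\Delta b}{\Delta b^*}\ge-t_k\beta_n$. Therefore $\norm{\Delta a}^2\le\norm{\Delta z}^2+2t_k\alpha_n$ and
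\[
\norm{\Delta b}^2\le\norm{\Delta a-\Delta a^*}^2+2t_k\beta_n\le\norm{\Delta z}^2+4t_k\alpha_n+2t_k\beta_n.
\]

(iv): We have $x_n-x_{n+k}=z_n-z_{n+k}+t_k\gap$ and $\scal{z_j-z_{j+1}}\gap=2\lambda\sigma_j$. Hence $D_{n,k}=\norm{x_n-x_{n+k}}^2-t_k^2\norm\gap^2$, and $T_\lambda$ is nonexpansive.
\end{proof}

\begin{proposition}\label{p:sum}
There exists $\kappa>0$ such that
\begin{equation}\label{e:sum}
\sum_{n\ge1}n\,\phi\Big(\frac{\kappa\norm{c_n}}n\Big)<+\infty.
\end{equation}
If $\gap=0$, then $c_n\to0$.
\end{proposition}
\begin{proof}
Set $M=1+\norm{z_0}+2\norm\gap$, so that $\norm{c_n}\le M$ and $\norm{c_n^*}\le Mn$ for $n\ge1$. Choose $\kappa\in\left]0,1/2\right[$ with $4\kappa M\le\delta$. Lemma~\ref{l:transfer} with $\theta=2\kappa/n$ yields
\[
\scal{c_n}{c_n^*}\ge\min\Big\{\frac{\delta\norm{c_n}}4,\ \frac n{2\kappa}\,\phi\Big(\frac{\kappa\norm{c_n}}n\Big)\Big\}.
\]
By convexity, $n\phi(\kappa\norm{c_n}/n)\le\norm{c_n}\phi(\kappa M)/M$. Thus the terms of \eqref{e:sum} are bounded by a constant multiple of $\scal{c_n}{c_n^*}$, which is summable. If $\gap=0$, then $\norm{c_n^*}\le M$. We may then take $\theta=2\kappa$ for all $n$, and \eqref{e:transfer} gives $c_n\to0$.
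\end{proof}

\section{Convergence of the shadow sequences}\label{s:suff}

By \eqref{e:sum}, an index $n$ at which $c_n$ is far from $0$ contributes roughly $n\phi(1/n)$ to a convergent series. The thresholds come from counting how many such indices must occur together. There are at least of order $\sqrt n$ of them if $\lambda<1$, and of order $n$ in finite dimension.

\begin{theorem}[\textbf{sufficient conditions}]\label{t:suff}
Assume $(\mathrm H_A)$ or $(\mathrm H_B)$, and suppose that one of the following holds:
\begin{enumerate}
\item $\gap=0$ or $\dim X=1$.
\item $\liminf_{s\downarrow0}\phi(s)/s>0$.
\item $\lambda<1$ and $\liminf_{s\downarrow0}\phi(s)/s^{3/2}>0$.
\item $\dim X<\infty$ and $\liminf_{s\downarrow0}\phi(s)/s^2>0$.
\item $\dim X=2$ and $\int_0^1\phi(s)s^{-3}\,ds=+\infty$.
\end{enumerate}
Let $x\in X$. Then $J_AT_\lambda^nx\to\bar x$ under $(\mathrm H_A)$, and $J_BR_AT_\lambda^nx\to\bar x-\gap$ under $(\mathrm H_B)$. If $\lambda<1$, both limits hold under either hypothesis.
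\end{theorem}
\begin{proof}
If $\lambda<1$, then $a_n-b_n\to0$ by Proposition~\ref{p:orbit}(ii). It is therefore enough to prove that $c_n\to0$.

(i): For $\gap=0$, see Proposition~\ref{p:sum}. If $\dim X=1$ and $\gap\ne0$, then $\norm{c_n}\norm\gap\le\sigma_n\to0$.

(ii): By \eqref{e:sum}, $\sum\norm{c_n}<+\infty$.

(iii): By \eqref{e:sum}, $\sum\norm{c_n}^{3/2}/\sqrt n<+\infty$. The sequence $D_{n,1}=4\lambda^2\norm{a_n-b_n}^2+8\lambda^2\sigma_n$ is nonincreasing and summable, so $nD_{n,1}\to0$. Proposition~\ref{p:orbit}(iii) gives $\norm{c_n-c_{n+1}}^2\le D_{n,1}/\lambda$. Consequently,
\[
\max_{m\le n\le m+\sqrt m}\norm{c_n-c_m}\to0\quad\text{as }m\to\infty.
\]
Let $\varepsilon>0$. If $m$ is large and $\norm{c_m}\ge\varepsilon$, then the indices in $[m,m+\sqrt m]$ contribute at least $(\varepsilon/2)^{3/2}/\sqrt2$ to the convergent series. This can happen for only finitely many $m$.

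(iv): By \eqref{e:sum}, $\sum\norm{c_n}^2/n<+\infty$. Let $\varepsilon>0$, and cover the bounded sequence $(z_n)$ by finitely many sets, say $K$, of diameter at most $\varepsilon/4$. Set $r_m=\sum_{j\ge m/2}t_j\sigma_j$, so that $r_m\to0$.

Given $m\ge1$, one of the $K$ sets contains $z_j$ for at least $m/(2K)$ indices $j\in[m/2,m]$. Let $n$ be the smallest of these indices and write each of them as $n+k$. Then $k\le n\le m$, and Proposition~\ref{p:orbit}(iii) and (iv) give
\[
\norm{c_m-c_{m+k}}^2\le D_{m,k}+4t_m\sigma_m\le D_{n,k}+4r_m\le\varepsilon^2/16+8r_m.
\]
If $m$ is large and $\norm{c_m}\ge\varepsilon$, it follows that $\norm{c_j}\ge\varepsilon/2$ for at least $m/(2K)$ indices $j\in[m,2m]$. These contribute at least $\varepsilon^2/(16K)$ to the convergent series. Again, this can happen for only finitely many $m$.

(v): By (i) we may assume that $\gap\ne0$. Let $e$ be a unit vector orthogonal to $\gap$, and write $z_n=\zeta_ne+h_n\gap$. Since $(h_n-h_{n+1})\norm\gap^2=2\lambda\sigma_n$, the bounded sequence $(h_n)$ is monotone. So is $(\norm{z_n})$. Hence $\zeta_n^2=\norm{z_n}^2-h_n^2\norm\gap^2$ has bounded variation, and $|\zeta_n|$ converges to some $\ell\ge0$.

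\textsc{Case 1:} $\ell=0$. Since $\alpha_n,\beta_n\to0$, we have $\scal{a_n}{z_n}\to0$ and $\scal{b_n}{z_n}\to0$. The inequalities $\norm{a_n}^2\le\scal{a_n}{z_n}$ and $\norm{b_n}^2\le\scal{b_n}{2a_n-z_n}$ now give $a_n\to0$ and $b_n\to0$.

\textsc{Case 2:} $\ell>0$. Then $(|\zeta_n|)$ has bounded variation. Since $D_{n,1}$ converges, so does $|\zeta_n-\zeta_{n+1}|$. Thus $\zeta_n\zeta_{n+1}$ converges to $\ell^2$ or to $-\ell^2$. In both cases $\zeta_n$ and $\zeta_{n+2}$ eventually have the same sign, and therefore $\sum\norm{z_{n+2}-z_n}<+\infty$.

Fix a parity, and set $\Sigma=\sum t_n\sigma_n$. For $k\ge1$ choose $n_k\in[2^k,2^{k+1}[$ of this parity with $t_{n_k}\sigma_{n_k}\le2^{1-k}\Sigma$. If $m\in[n_k,n_{k+1}]$ has the same parity, then $m-n_k\le3n_k$, and Proposition~\ref{p:orbit}(iii) yields
\[
\norm{c_m-c_{n_k}}\le\sum_{j=n_k}^{n_{k+1}-1}\norm{z_{j+2}-z_j}+\sqrt{24\,\Sigma\,2^{-k}}.
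\]
The right side is summable in $k$. Hence $(c_n)$ converges along this parity. If the limit were nonzero, then \eqref{e:sum} would make $\sum n\phi(\mu/n)$ finite along this parity for some $\mu>0$. Since $t\mapsto t\phi(\mu/t)$ is nonincreasing, we would obtain
\[
\mu^2\int_0^\mu\phi(s)s^{-3}\,ds=\int_1^\infty t\phi(\mu/t)\,dt<+\infty,
\]
contrary to the assumption. Thus $c_n\to0$ along both parities.
\end{proof}

For averaged shadows, a quadratic local modulus suffices in every dimension.

\begin{corollary}\label{c:mean}
Assume $(\mathrm H_A)$ with $\liminf_{s\downarrow0}\phi(s)/s^2>0$. Then $\frac1n\sum_{k=1}^n\norm{J_AT_\lambda^kx-\bar x}^2\to0$ for every $x\in X$.
\end{corollary}
\begin{proof}
By \eqref{e:sum}, $\sum\norm{a_n}^2/n<+\infty$. Apply Kronecker's lemma.
\end{proof}

\section{Counterexamples and sharpness}\label{s:nec}

In this section,
\begin{equation}
\boxed{\text{$e_1,e_2\in X$ are orthonormal,\quad $P=\scal\cdot{e_1}e_1$,\quad and\quad $R=2P-\Id$.}}
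\end{equation}
The mapping $R$ is a linear isometry with $R^2=\Id$. All our orbits will drift in the direction $e_2$.

\subsection{Operators whose monotonicity fades}

We need operators whose resolvent approaches $P$ along the drift.

\begin{definition}
Let $\omega\colon\RR_+\to\RR_+$ be nonincreasing. A maximally monotone operator $A$ is \emph{$\omega$-fading} if, for every $x\in X$ with $\scal x{e_2}\ge0$,
\[
Px=0\ \Rightarrow\ J_Ax=0,\qquad\text{and}\qquad
\norm{Px}\le2\ \Rightarrow\ \norm{J_Ax-Px}\le\omega(\scal x{e_2}).
\]
\end{definition}

\begin{lemma}\label{l:partial}
Let $\Phi\colon\RR^2\to[0,+\infty]$ be convex and lower semicontinuous, even in the first variable, and nonincreasing in the second. Suppose that $\Phi$ is finite on $\RR\times\left[-1,+\infty\right[$ and that $\Phi(0,\tau)=0$ for $\tau\ge-1$. Define $A_\Phi$ by
\begin{equation}\label{e:APhi}
\gra A_\Phi=\big\{(\xi e_1+\tau^*e_2,\ \xi^*e_1+\tau e_2+w)\ \big|\ (\xi^*,\tau^*)\in\partial\Phi(\xi,\tau),\ w\in\{e_1,e_2\}^\perp\big\}.
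\end{equation}
Then $A_\Phi$ is maximally monotone and $\omega$-fading, with $\omega(t)=\Phi(3,t-1)$.
\end{lemma}
\begin{proof}
Monotonicity is inherited from $\partial\Phi$. Let $x=se_1+te_2+w$ with $w\in\{e_1,e_2\}^\perp$. Set $(\xi,\tau)=\prox_\Phi(s,t)$ and $(\xi^*,\tau^*)=(s,t)-(\xi,\tau)$. The corresponding pair in \eqref{e:APhi} has sum $x$. By Minty's theorem, $A_\Phi$ is maximally monotone. Moreover,
\[
J_{A_\Phi}x=\xi e_1+\tau^*e_2\quad\text{and}\quad\norm{J_{A_\Phi}x-Px}=\norm{(\xi^*,\tau^*)}.
\]
Let $t\ge0$. If $s=0$, then $(s,t)$ minimizes $\Phi$, so $J_{A_\Phi}x=0$. If $|s|\le2$, pick $g\in\partial\Phi(s,t)$, which is possible at an interior point of the domain. Since $\prox_\Phi((s,t)+g)=(s,t)$, nonexpansiveness gives $\norm{(\xi^*,\tau^*)}\le\norm g$. If $g\ne0$, the subgradient inequality gives $\norm g\le\Phi((s,t)+g/\norm g)\le\Phi(3,t-1)$.
\end{proof}

\begin{example}\label{ex:persp}
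Let $\phi$ be a modulus with $\phi(s)/s\to0$ as $s\downarrow0$. Set
\[
\Phi(\xi,\tau)=(\tau+2)\,\phi\Big(\frac{6|\xi|}{\tau+2}\Big)\quad\text{if }\tau\ge-1,
\]
and $\Phi(\xi,\tau)=+\infty$ otherwise. Then $A_\Phi$ has local modulus $\phi$ at $(0,0)$ and is $\omega$-fading, with
\begin{equation}\label{e:omega}
\omega(t)=(t+1)\,\phi\Big(\frac{18}{t+1}\Big).
\end{equation}
\end{example}
\begin{proof}
The function $\Phi$ is a shifted perspective of a convex function, restricted to a closed halfplane on which it is continuous. It satisfies the hypotheses of Lemma~\ref{l:partial}, which gives \eqref{e:omega}.

Choose $\delta\in\left]0,1\right]$ such that $\phi(2s)\le s$ for $s\le\delta$. Let $(x,x^*)$ be a pair as in \eqref{e:APhi} with $\norm x,\norm{x^*}\le\delta$. Then $|\tau|\le1$ and $|\tau^*|\le\delta$. Testing the subgradient inequality at $(0,\pm1)$ gives
\[
\scal x{x^*}=\xi\xi^*+\tau\tau^*\ge\Phi(\xi,\tau)+|\tau^*|\ge\phi(2|\xi|)+\phi(2|\tau^*|)\ge\phi(\norm x).\qedhere
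\]
\end{proof}

The second example is uniformly monotone on every bounded subset of its graph.

\begin{example}\label{ex:power}
Let $p\ge2$ and $0<q<p-1$. For $r>0$ set $\chi(r)=\max\{1/r-1,0\}^3$. Set
\[
\Phi(\xi,\tau)=|\xi|^p(\tau+2)^{-q}+\chi(\tau+2)\quad\text{if }\tau>-2,
\]
and $\Phi(\xi,\tau)=+\infty$ otherwise. Then $A_\Phi$ is $\omega$-fading, with $\omega(t)=3^p(t+1)^{-q}$. For every bounded set $G\subseteq\gra A_\Phi$ there exists $\mu>0$ such that
\begin{equation}\label{e:twopoint}
\scal{x-y}{x^*-y^*}\ge\mu\norm{x-y}^p\quad\text{for all }(x,x^*),(y,y^*)\in G.
\end{equation}
\end{example}
\begin{proof}
Write $r=\tau+2$. The function $\chi$ is convex, nonincreasing and $C^2$. As $r\downarrow0$, $\chi(r)\to+\infty$ and $\chi'(r)\to-\infty$. In particular, $\Phi$ is lower semicontinuous, and it is $C^2$ on its open domain. For $\xi\ne0$, the second derivative of $|\xi|^pr^{-q}$ in the direction $(h,k)$ equals
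\[
|\xi|^pr^{-q}\Big(p(p-1)\frac{h^2}{\xi^2}-2pq\,\frac h\xi\,\frac kr+q(q+1)\frac{k^2}{r^2}\Big).
\]
The quadratic form in $(h/\xi,k/r)$ has determinant $pq(p-1-q)>0$, so it is positive definite. Thus, for some $\mu_0>0$,
\begin{equation}\label{e:hessian}
\scal{\nabla^2\Phi(\xi,\tau)(h,k)}{(h,k)}\ge\mu_0|\xi|^{p-2}r^{-q}h^2.
\end{equation}
By continuity this extends to $\xi=0$. Hence $\Phi$ is convex, and Lemma~\ref{l:partial} applies.

Since $\tau^*\le\chi'(r)$, the parameters $(\xi,\tau)$ of the points of $G$ lie in a compact rectangle inside the domain of $\Phi$. Take two such points, with parameters $(\xi,\tau)$ and $(\xi+h,\tau+k)$. Let $H$ be the average of $\nabla^2\Phi$ along the segment joining them. The gradients differ by $(h^*,k^*)=H(h,k)$. The left side of \eqref{e:twopoint} is $E=\scal{H(h,k)}{(h,k)}$, while $\norm{x-y}^2=h^2+(k^*)^2$.

The matrix $H$ is symmetric and positive semidefinite, with norm at most some $L=L(G)$. Hence $E\ge(k^*)^2/L$. Also, $|\xi+sh|\ge|h|/4$ for a set of $s\in[0,1]$ of measure at least $1/2$. So \eqref{e:hessian} gives $E\ge\mu_1|h|^p$ with $\mu_1=\mu_1(G)>0$. Since $k^*$ is bounded and $p\ge2$, these two estimates imply \eqref{e:twopoint}.
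\end{proof}

\subsection{Prescribing an orbit}

\begin{definition}
Let $\lambda\in\left]0,1\right]$. A \emph{model} is a nonexpansive mapping $S\colon X\to X$ together with a sequence $(y_n)$ in $\{e_2\}^\perp$ such that $\norm{y_n}\to1$ and, with $w_n=y_n+t_ne_2$ and $S_\lambda=(1-\lambda)\Id+\lambda S$,
\[
S(te_2)=(t+2)e_2\ \text{ for all }t\ge0,\qquad\sum_n\norm{S_\lambda w_n-w_{n+1}}<+\infty.
\]
\end{definition}

\begin{lemma}\label{l:model}
Let $A$ be $\omega$-fading, and let $(S,(y_n))$ be a model with
\begin{equation}\label{e:cost}
\sum_{n\,:\,Py_n\ne0}\omega(t_n)<+\infty.
\end{equation}
Let $B$ be the maximally monotone operator with $R_B=SR$. Then $\gap=-e_2$, and $(0,0)$ is a normal pair. Moreover, there exists $m$ such that, for all $n$,
\begin{equation}\label{e:track}
\norm{T_\lambda^nw_m-w_{m+n}}\le\tfrac18\quad\text{and}\quad\norm{J_AT_\lambda^nw_m-Py_{m+n}}\le\tfrac14.
\end{equation}
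\end{lemma}
\begin{proof}
For $t\ge0$ we have $RR_A(te_2)=te_2$, and so $T(te_2)=(t+1)e_2$. Hence $T^n0=ne_2$. For every $x\in X$ and every $n$,
\[
n\norm{x-Tx}\ge\norm{x-T^nx}\ge n-2\norm x,
\]
so $\norm{x-Tx}\ge1$. Since $0-T0=-e_2$, we conclude that $\gap=-e_2$ and $0\in\fix(\gap+T)$. As $J_A0=0$, the pair $(0,0)$ is normal.

Set $\rho_n=\norm{J_Aw_n-Py_n}$. This sequence is summable by \eqref{e:cost}. Furthermore,
\[
\norm{T_\lambda w_n-S_\lambda w_n}=\lambda\norm{SRR_Aw_n-SRRw_n}\le\norm{R_Aw_n-Rw_n}\le2\rho_n.
\]
Thus $\sum\norm{T_\lambda w_n-w_{n+1}}<+\infty$. Choose $m$ such that the sum over $n\ge m$ is at most $1/8$, and $\rho_n\le1/8$ for $n\ge m$. The nonexpansiveness of $T_\lambda$ gives the first inequality in \eqref{e:track}, and that of $J_A$ gives the second.
\end{proof}

The next lemma produces models from curves. The right side of \eqref{e:curve} is the room gained from the drift.

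\begin{lemma}\label{l:curve}
Let $\gamma\colon\RR_+\to\{e_2\}^\perp$ be $C^2$, with $\norm{\gamma(t)}=1$ for all $t$ and $\int_0^\infty\norm{\gamma''(t)}\,dt<+\infty$. Suppose that there is a nonincreasing $\eta\colon\RR_+\to\RR_+$ with $\int_0^\infty t\eta(t)\,dt<+\infty$ and
\begin{equation}\label{e:curve}
\scal{\gamma(t)-\gamma(s)}{\gamma'(t)-\gamma'(s)}\le(t-s)\big(\eta(s)-\eta(t)\big)\qquad(0\le s<t).
\end{equation}
Then $\gamma'(t)\to0$, and there is a mapping $S$ which, for every $\lambda\in\left]0,1\right]$, forms a model with $y_n=\gamma(t_n)-\gamma'(t_n)$.
\end{lemma}
\begin{proof}
The derivative $\gamma'$ has a limit, which is $0$ because $\gamma$ is bounded. Set
\[
u(t)=\gamma(t)+(t+1)e_2,\qquad E(t)=\eta(t)\big(t\gamma(t)-e_2\big),\qquad u^*(t)=-u'(t)+E(t).
\]
We claim that the pairs $(u(t),u^*(t))$ and $((r+1)e_2,-e_2)$, for $t,r\ge0$, form a monotone set. Since $\gamma(t)\perp\gamma'(t)$,
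\[
\scal{u(t)-(r+1)e_2}{u^*(t)+e_2}=r\eta(t)\ge0.
\]
For $s<t$, \eqref{e:curve} gives
\begin{align*}
\scal{u(t)-u(s)}{u^*(t)-u^*(s)}
={}&-\scal{\gamma(t)-\gamma(s)}{\gamma'(t)-\gamma'(s)}+(t-s)\big(\eta(s)-\eta(t)\big)\\
&+\big(s\eta(s)+t\eta(t)\big)\big(1-\scal{\gamma(s)}{\gamma(t)}\big)\ \ge\ 0.
\end{align*}
Two pairs of the second kind have equal second components. This proves the claim.

Let $S$ be the reflected resolvent of a maximally monotone extension of this set. Then $S(re_2)=(r+2)e_2$ and $S(u(t)+u^*(t))=u(t)-u^*(t)$. Put $w=u-u'$, so that $w(t_n)=w_n$. The last identity reads $S(w+E)=w+2u'-E$. By nonexpansiveness,
\[
\norm{S_\lambda w(t)-w(t)-2\lambda u'(t)}\le2\norm{E(t)}\le2(1+t)\eta(t).
\]
Taylor's formula gives
\[
\norm{w_{n+1}-w_n-2\lambda u'(t_n)}\le3\int_{t_n}^{t_{n+1}}\norm{\gamma''(t)}\,dt.
\]
Since $\eta$ is nonincreasing, $\sum(1+t_n)\eta(t_n)<+\infty$. Hence $\sum\norm{S_\lambda w_n-w_{n+1}}<+\infty$.
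\end{proof}

\subsection{Four constructions}

\begin{theorem}[\textbf{failure of convergence}]\label{t:fail}
Let $A$ be $\omega$-fading and let $\lambda\in\left]0,1\right]$. Suppose that one of the following holds:
\begin{enumerate}
\item $\int_0^\infty\omega(t)\,dt<+\infty$.
\item $\dim X\ge3$ and $\liminf_{t\to\infty}t\,\omega(t)=0$.
\item $\dim X=\infty$ and $\liminf_{t\to\infty}\sqrt t\,\omega(t)=0$.
\item $\dim X=\infty$, $\lambda=1$ and $\lim_{t\to\infty}\omega(t)=0$.
\end{enumerate}
Then there are a maximally monotone $B$ and $x\in X$ such that $\gap=-e_2$, $(0,0)$ is a normal pair, and
\[
\limsup_n\scal{J_AT_\lambda^nx}{e_1}\ge\tfrac34.
\]
In cases {\rm(ii)--(iv)}, also $\liminf_n\scal{J_AT_\lambda^nx}{e_1}\le\frac14$. In cases {\rm(i)--(iii)}, $B$ does not depend on $\lambda$.
\end{theorem}
\begin{proof}
In each case we construct a model that satisfies \eqref{e:cost} and apply Lemma~\ref{l:model}.

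(i): Take $S=\Id+2e_2$ and $y_n=e_1$.

\medskip
For (ii) and (iii), we find a curve $\gamma$ as in Lemma~\ref{l:curve} and disjoint compact intervals $(I_k)_{k\ge1}$, with left endpoints $s_k\to\infty$, such that:
\begin{enumerate}[label={\rm(\alph*)}]
\item $P\gamma(t)=P\gamma'(t)=0$ for $t\notin\bigcup_kI_k$;
\item $P\gamma(s_k)=0$ and $e_1\in\gamma(I_k)$ for every $k$;
\item $\sum_k(1+|I_k|)\,\omega(s_k)<+\infty$.
\end{enumerate}
This suffices. Indeed, $I_k$ contains at most $1+|I_k|/(2\lambda)$ of the points $t_n$, so (a) and (c) imply \eqref{e:cost}. Since $\gamma'(t)\to0$, (b) shows that both $0$ and $1$ are cluster points of $(\scal{y_n}{e_1})$.

\medskip
(ii): Let $e_3$ be a unit vector orthogonal to $e_1$ and $e_2$. Fix a smooth $\vartheta\colon\RR\to\RR$ that vanishes outside $[0,1]$ and has $\vartheta(1/2)=\pi/2$. Set $\Gamma(r)=\sin(\vartheta(r))e_1+\cos(\vartheta(r))e_3$ and $L_k=4^k$. Choose $s_k\ge1$ inductively so that
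\[
s_{k+1}>s_k\exp(L_k)\quad\text{and}\quad s_k\,\omega(s_k)\le2^{-k}\exp(-L_k).
\]
Let $I_k=[s_k,s_k\exp(L_k)]$. Define $\gamma(t)=\Gamma(L_k^{-1}\ln(t/s_k))$ on $I_k$, and $\gamma(t)=e_3$ outside these intervals. This is a smooth curve of unit vectors, and (a)--(c) hold.

There is a constant $K$ such that $\norm{\gamma''(t)}\le K/(L_kt^2)$ on $I_k$ for all $k$. Set
\[
V(t)=\int_t^\infty\norm{\gamma''(r)}\,dr=\sum_kV_k(t),\qquad V_k(t)=\int_{I_k\cap[t,\infty[}\norm{\gamma''(r)}\,dr.
\]
Then $V_k(t)\le K/(L_k\max\{t,s_k\})$, and $V_k$ vanishes to the right of $I_k$. Thus $V(0)<+\infty$ and
\[
\int_0^\infty tV_k(t)^2\,dt\le\frac{K^2}{L_k^2}\Big(\frac12+L_k\Big)\le2K^24^{-k}.
\]
By Minkowski's inequality, $\int_0^\infty tV(t)^2\,dt<+\infty$. Since $\gamma'(s_k)=0$ for all $k$, we have $\norm{\gamma'}\le V$. For $s<t$ it follows that
\[
\norm{\gamma(t)-\gamma(s)}\,\norm{\gamma'(t)-\gamma'(s)}\le(t-s)V(s)\big(V(s)-V(t)\big)\le(t-s)\big(V(s)^2-V(t)^2\big).
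\]
Hence \eqref{e:curve} holds with $\eta=V^2$.

\medskip
(iii): \textsc{Step 1: a translating bump.} Identify a closed subspace of $\{e_1,e_2\}^\perp$ with $L^2(\RR)$. Fix a smooth even function $g$ of norm $1$ that is nonincreasing on $\RR_+$ and vanishes outside $[-1/2,1/2]$. Set
\[
\Gamma(r)=g(\cdot-r)\quad\text{and}\quad K(r)=\scal{\Gamma(0)}{\Gamma(r)}.
\]
The superlevel sets of $g$ are centred intervals, and the overlap of two such intervals does not increase as one is shifted away. Hence $K'\le0$ on $\RR_+$.

Choose $(s_k)$ so that
\[
s_k\ge225\cdot4^k,\qquad s_{k+1}\ge2^ks_k^2,\qquad\sqrt{s_k}\,\omega(s_k)\le4^{-k},
\]
and set
\[
\psi(t)=\sum_{k\ge1}2^{-k}\sqrt{s_k}\,\big(1-\exp(-t/s_k)\big),\qquad\gamma_0=\Gamma\circ\psi.
\]
The function $\psi$ is $C^2$. Its derivative $\psi'(t)=\sum_k2^{-k}s_k^{-1/2}\exp(-t/s_k)$ is decreasing, takes values in $\left]0,1\right]$, and is square integrable by Minkowski's inequality. Therefore $\norm{\gamma_0'}\le\norm{g'}$, and $\norm{\gamma_0''}\le\norm{g''}(\psi')^2+\norm{g'}|\psi''|$ is integrable. For $s<t$,
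\begin{equation}\label{e:unfolded}
\scal{\gamma_0(t)-\gamma_0(s)}{\gamma_0'(t)-\gamma_0'(s)}=\big(\psi'(s)-\psi'(t)\big)\,K'\big(\psi(t)-\psi(s)\big)\le0.
\end{equation}
Let $I_k=\psi^{-1}([\psi(s_k),\psi(s_k)+2])$. On $[s_k,2s_k]$ we have $\psi'\ge\frac2{15}2^{-k}s_k^{-1/2}$. It follows that $|I_k|\le15\cdot2^k\sqrt{s_k}\le s_k$. Thus the intervals $I_k\subseteq[s_k,2s_k]$ are disjoint, and (c) holds.

\textsc{Step 2: returning to $e_1$.} Set $f_k=\Gamma(\psi(s_k)+1)$. The formula $Q_kh=h+\scal h{f_k}(e_1-f_k)$ defines a linear isometry from $L^2(\RR)$ into $\{e_2\}^\perp$, and $Q_kf_k=e_1$. Comparing supports shows that $\gamma_0(t)$, $\gamma_0'(t)$ and $\gamma_0''(t)$ are orthogonal to $f_k$ unless $t$ is interior to $I_k$. Define
\[
\gamma(t)=\gamma_0(t)+\sum_k\scal{\gamma_0(t)}{f_k}(e_1-f_k).
\]
The sum is locally finite, so $\gamma$ is $C^2$. Moreover,
\begin{equation}\label{e:fold}
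\gamma^{(j)}(t)=Q_k\gamma_0^{(j)}(t)\quad\text{for }j\in\{0,1,2\}\text{ and }t\notin\bigcup_{l\ne k}I_l.
\end{equation}
Consequently $\norm{\gamma^{(j)}(t)}=\norm{\gamma_0^{(j)}(t)}$ for all $t$, and (a) and (b) hold.

\textsc{Step 3: verification of \eqref{e:curve}.} Set
\[
\eta(t)=\sum_{k\,:\,t\le2s_k}\frac{8\norm{g'}}{s_{k+1}}.
\]
Then $\eta$ is nonincreasing and $\int_0^\infty t\eta(t)\,dt=16\norm{g'}\sum_ks_k^2/s_{k+1}<+\infty$. Suppose that $s\in I_k$ and $t\in I_l$ with $k<l$. The left side of \eqref{e:curve} is at most $4\norm{g'}$, whereas $t-s\ge s_{k+1}/2$ and $\eta(s)-\eta(t)\ge8\norm{g'}/s_{k+1}$. So \eqref{e:curve} holds. For every other pair $s<t$, \eqref{e:fold} applies to $s$ and $t$ with the same $k$, and \eqref{e:curve} follows from \eqref{e:unfolded}.

\medskip
(iv): Here $t_n=2n$. Choose positive integers $(n_k)_{k\ge1}$ with
\[
\omega(2n_k)\le2^{-k}\quad\text{and}\quad n_{k+1}\ge2^{k+1}(n_k+1)(2n_k+1).
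\]
Set $y_{n_k}=e_1$ for every $k$, and let the remaining $y_n$ be orthonormal vectors in $\{e_1,e_2\}^\perp$. Then \eqref{e:cost} holds, and $\scal{y_n}{e_1}$ takes each of the values $0$ and $1$ infinitely often. Put
\[
\eta_n=\sum_{k\,:\,n\le n_k}\frac2{n_{k+1}},\qquad\kappa_n=(4n+1)\eta_n.
\]
Then $(\eta_n)$ is nonincreasing, and $\sum_n\kappa_n=\sum_k2(n_k+1)(2n_k+1)/n_{k+1}\le1$. Define
\[
S(re_2)=(r+2)e_2\quad(r\ge0),\qquad Sw_n=(1-\kappa_n)y_{n+1}+(2n+2+\eta_n)e_2.
\]
We check that $S$ is nonexpansive where it is defined. It is an isometry on the ray, and
\[
\norm{Sw_n-S(re_2)}^2-\norm{w_n-re_2}^2=(1-\kappa_n)^2-1+2\eta_n(2n-r)+\eta_n^2\le-\kappa_n+(4n+1)\eta_n=0.
\]
For $n<m$, set $D=2(m-n)\ge2$ and $\Delta=\eta_n-\eta_m\in[0,1]$. Since $\scal{y_{n+1}}{y_{m+1}}\ge0$,
\[
\norm{Sw_n-Sw_m}^2\le2+(D-\Delta)^2\le2+D^2-D\Delta.
\]
If $y_n\ne y_m$, then $\norm{w_n-w_m}^2=2+D^2$, as required. Otherwise $n=n_k$ and $m\ge n_{k+1}$ for some $k$. Then $D\ge n_{k+1}$ and $\Delta\ge2/n_{k+1}$, so the right side is at most $D^2=\norm{w_n-w_m}^2$.

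Extend $S$ by Fact~\ref{f:classic}(iv). Since $\norm{Sw_n-w_{n+1}}\le2\kappa_n$, we have obtained a model.
\end{proof}

\subsection{The thresholds}

\begin{theorem}[\textbf{sharp thresholds}]\label{t:main}
Let $\dim X\ge2$, let $\lambda\in\left]0,1\right]$, and let $\phi$ be a modulus in the sense of Definition~\ref{d:modulus}. The following are equivalent:
\begin{enumerate}
\item Whenever $A$ and $B$ are maximally monotone and $A$ has local modulus $\phi$ at a normal pair $(\bar x,\bar u)$, we have $J_AT_\lambda^nx\to\bar x$ for every $x\in X$.
\item The same statement holds with weak convergence.
\item $\phi$ satisfies the condition in \eqref{e:table} that corresponds to $X$ and $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:suff} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear.

Suppose that (iii) fails. In every row of \eqref{e:table}, this forces the monotone quotient $\phi(s)/s$ to tend to $0$ as $s\downarrow0$. Let $A$ be the operator of Example~\ref{ex:persp}. Substituting $s=18/(t+1)$ in \eqref{e:omega} gives, for every $p$,
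\[
\int_0^\infty\omega(t)\,dt=18^2\int_0^{18}\frac{\phi(s)}{s^3}\,ds
\qquad\text{and}\qquad
(t+1)^{p-1}\omega(t)=18^p\,\frac{\phi(s)}{s^p}.
\]
Hence failure of the condition in the first, second, third or fourth row yields case (i), (ii), (iii) or (iv) of Theorem~\ref{t:fail}, respectively. That theorem provides $B$ and $x$ for which $(0,0)$ is a normal pair and the shadow does not converge weakly to $0$. Thus statement (ii) fails.
\end{proof}

\begin{remark}
The thresholds are unchanged if $A$ is also required to have bounded domain, and hence to be $3^*$ monotone like the uniformly monotone operator in \cite{BCKMS}. Let $U$ be the closed ball with centre $0$ and radius $3+\omega(0)$. Since $0\in\operatorname{dom}A_\Phi\cap\operatorname{int}U$, the operator $A_\Phi+N_U$ is maximally monotone \cite[Corollary~25.5]{BC}. It agrees with $A_\Phi$ near $0$, and its resolvent agrees with $J_{A_\Phi}$ wherever the latter takes values in $U$. It is therefore $\omega$-fading and has the same local modulus at $(0,0)$.
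\end{remark}

The failures persist when uniform monotonicity is required on every bounded subset of the graph.

\begin{corollary}[\textbf{a wrong limit in the plane}]\label{c:plane}
Let $X=\RR^2$ and let $p>2$. There is a maximally monotone $A$ that satisfies \eqref{e:twopoint} on every bounded subset of its graph, and so is strictly monotone, for which the following hold:
\begin{enumerate}
\item If $B=N_{e_2+\RR e_1}$, then $Z=\{0\}$, and for every $\lambda\in\left]0,1\right]$ some shadow sequence converges to a nonzero point.
\item If $B=N_{\{e_2\}}$, then $Z=\{0\}$, and some Peaceman--Rachford shadow sequence does not converge.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $A$ from Example~\ref{ex:power} with $1<q<p-1$, so that $\omega$ is integrable. In both parts, $Z=\{0\}$ will follow from Lemmas~\ref{l:model} and~\ref{l:ray}.

(i): Use the model $S=\Id+2e_2$, $y_n=e_1$. Then $J_B=P+e_2$ is the projector onto $e_2+\RR e_1$. Let $x_n=T_\lambda^nw_m$ be as in \eqref{e:track}. For large $n$ we have $\norm{J_Ax_n-Px_n}\le\omega(t_{m+n}-1)$, which is summable. A direct calculation gives
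\[
x_{n+1}=x_n+2\lambda e_2+2\lambda R(J_Ax_n-Px_n).
\]
Hence $(Px_n)$ converges, and $(J_Ax_n)$ has the same limit. By \eqref{e:track}, this limit lies within $1/4$ of $e_1$.

(ii): Use the model $Sx=2e_2-Rx$, $y_n=(-1)^ne_1$, with $\lambda=1$. Then $J_B\equiv e_2$, and \eqref{e:track} gives the claim.
\end{proof}

\begin{corollary}[\textbf{no weak limit in infinite dimension}]\label{c:hilbert}
Let $\dim X=\infty$. There are maximally monotone operators $A$ and $B$ such that $A$ is strongly monotone on every bounded subset of its graph, $Z=\{0\}$, and for every $\lambda\in\left]0,1\right]$ some shadow sequence does not converge weakly.
\end{corollary}
\begin{proof}
Take $(p,q)=(2,3/4)$ in Example~\ref{ex:power}. Apply Theorem~\ref{t:fail}(iii) and Lemma~\ref{l:ray}(ii).
\end{proof}

Inconsistency is essential in both corollaries. If the same $A$ is paired with any maximally monotone $B$ such that $\zer(A+B)\ne\varnothing$, then every shadow sequence converges strongly to the solution, by Theorem~\ref{t:suff}(i).

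\section{Application to optimization problems}\label{s:opt}

For subdifferentials, function values carry information from distant points of the graph back to the base point, without the loss in Lemma~\ref{l:transfer}. The other operator may be any maximally monotone operator.

\begin{theorem}\label{t:opt}
Let $A=F+\partial f$, where $F\colon X\to X$ is monotone and continuous and $f$ is proper, lower semicontinuous and convex. Suppose that $A$ has some local modulus at a normal pair $(\bar x,\bar u)$. Then $J_AT_\lambda^nx\to\bar x$ for every $\lambda\in\left]0,1\right]$ and every $x\in X$.
\end{theorem}
\begin{proof}
Set $C=A(\bar x+\cdot)-\bar u=F_0+\partial f_0$, where
\[
F_0=F(\bar x+\cdot)-F\bar x,\qquad f_0=f(\bar x+\cdot)-f(\bar x)-\scal{\bar u-F\bar x}\cdot.
\]
Then $F_0(0)=0$ and $f_0\ge0=f_0(0)$. Let $\phi$ and $\delta$ be a local modulus and radius for $C$ at $(0,0)$. In the notation of Section~\ref{s:orbit}, $c_n^*\in Cc_n$, so
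\[
\scal{c_n}{F_0c_n}+f_0(c_n)\le\scal{c_n}{c_n^*}\to0.
\]
Both terms on the left are nonnegative.

Suppose that $\norm{c_n}\ge2\rho>0$ along a subsequence, to which we now pass. Decreasing $\rho$, we may assume that $\rho\le\delta$ and that $\norm{F_0z}\le\delta/2$ for $\norm z\le2\rho$. Set $g_n=\rho c_n/\norm{c_n}$. Convexity and monotonicity along the ray through $c_n$ give
\[
0\le f_0(g_n)\le f_0(c_n)\to0,\qquad 0\le\scal{g_n}{F_0(2g_n)}\le\scal{c_n}{F_0c_n}\to0.
\]
Let $p_n=\prox_{f_0}g_n$ and $p_n^*=F_0p_n+g_n-p_n\in Cp_n$. Then $\norm{p_n}\le\rho$ and $\norm{g_n-p_n}^2\le2f_0(g_n)\to0$. Hence $\norm{p_n}\to\rho$, and eventually $\norm{p_n^*}\le\delta$. The monotonicity of $F_0$ now yields
\[
\phi(\norm{p_n})\le\scal{p_n}{p_n^*}=\scal{2g_n-p_n}{F_0p_n}+o(1)\le\scal{2g_n-p_n}{F_0(2g_n)}+o(1)\to0.
\]
This contradicts $\phi(\rho)>0$.
\end{proof}

\begin{corollary}\label{c:strict}
Let $\dim X<\infty$, and let $A=\partial f$ with $f$ proper, lower semicontinuous and strictly convex. Suppose that $Z\ne\varnothing$. Then $Z$ is a singleton $\{\bar x\}$, and $\prox_fT_\lambda^nx\to\bar x$ for every $\lambda\in\left]0,1\right]$ and every $x\in X$.
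\end{corollary}
\begin{proof}
The operator $\partial f$ is strictly monotone. Combine Remark~\ref{r:strict}, Lemma~\ref{l:ray}(ii) and Theorem~\ref{t:opt}.
\end{proof}

By Corollary~\ref{c:plane}, the subdifferential in Corollary~\ref{c:strict} cannot be replaced by an arbitrary strictly and maximally monotone operator.

\section{Conclusion and future work}\label{s:end}

The convergence theorems of \cite{BCKMS} remain valid with a convex local modulus of $A$ at one normal pair in place of global uniform monotonicity. In dimension at least two, this is true exactly when the modulus meets the relevant condition in \eqref{e:table}. No growth condition is needed for consistent problems or when $A$ is a subdifferential.

In the planar example $B$ is the normal cone operator of a line, so the integral test remains sharp when $B$ is required to be a subdifferential. In the other three constructions, $B$ comes from an extension theorem. We have not determined whether the exponents $2$, $3/2$ and $1$ change under that requirement.

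\end{document}
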